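\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Safe Equilibrium in Random Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Ganzfried's $\epsilon$-safe equilibrium, player $i$ is hostile with probability $\epsilon_i$ and rational otherwise. The concept is meant to interpolate between Nash equilibrium and maximin play. We study it in two-player $m\times m$ games with independent standard Gaussian payoffs, for fixed $\epsilon$; all statements hold with probability tending to one as $m\to\infty$. Such a game is known to have a Nash equilibrium with supports of size at most two, and this equilibrium pays each player $\Omega(\sqrt{\log m})$. We prove that if $0<\epsilon_1,\epsilon_2<1$, however small they are, then \emph{every} $\epsilon$-safe equilibrium has supports of size $\Omega(m)$ and pays each player within $o(1)$ of the maximin value. If exactly one parameter lies strictly between 0 and 1, the smallest support size is between $\Omega(\log m/\log\log m)$ and $O(\log^2 m)$. Enumerating supports by size, which takes polynomial time for Nash equilibrium, therefore takes exponential time in the first case and quasi-polynomial time in the second. The proof also shows that in Gaussian games with any fixed negative correlation between the players' payoffs, all Nash equilibria have supports of linear size.
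\end{abstract}

\section{Introduction}
\label{se:intro}
An agent who doubts that the opponent is rational will want some protection, and will hope that a small doubt has a small price. Ganzfried~\cite{Ganzfried} introduced \emph{$\epsilon$-safe equilibrium} to express such doubts. Each player $i$ is modeled as a mixture of a hostile type, which has weight $\epsilon_i$ and minimizes the other player's payoff, and a rational type, which best responds. He proved that a safe equilibrium always exists and is PPAD-hard to compute for $\epsilon_i<1$, just like a Nash equilibrium, and he tested exact and approximate algorithms on random games. For Nash equilibrium, random games are far better behaved than these general theorems suggest. B\'ar\'any, Vempala, and Vetta~\cite{BVV} showed that a large random game almost always has an equilibrium in which each player uses at most two pure strategies. Such an equilibrium is quick to find and gives both players high payoffs. It is natural to ask whether the results on safe equilibrium can be improved in the same way, at least for small $\epsilon$.

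We show that for Gaussian payoffs they cannot. Suppose that each of two players has $m$ pure strategies and that all payoffs are independent standard Gaussians. For any fixed $\epsilon_1,\epsilon_2\in(0,1)$, with high probability every strategy in every $\epsilon$-safe equilibrium has Euclidean norm $O(m^{-1/2})$, the same order as the uniform distribution. All supports then have linear size, and all equilibrium payoffs are $O(m^{-1/2})$. The maximin value also tends to zero, whereas the best Nash payoff tends to infinity. So any fixed amount of mutual doubt removes the entire advantage over maximin play. If only player 2 is doubted, we show that an equilibrium with polylogarithmic supports survives, and that it pays player 1 at least $(1-\epsilon_2-o(1))\sqrt{\log m}$. Table~\ref{ta:summary} covers every value of the parameters.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|c|l|} \hline
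Parameters & Smallest support size & Source \\ \hline
$\epsilon=(0,0)$ or $(1,1)$ & at most $2$ & \cite{BVV} \\ \hline
exactly one $\epsilon_i$ in $(0,1)$ & $\Omega(\log m/\log\log m)$ and $O(\log^2 m)$ & Theorems~\ref{th:edge-lower} and~\ref{th:edge-upper} \\ \hline
both $\epsilon_i$ in $(0,1)$ & $\Theta(m)$ & Theorem~\ref{th:main} \\ \hline
$\epsilon=(0,1)$ or $(1,0)$ (zero-sum) & $\Theta(m)$ & \cite{Jonasson} \\ \hline
\end{tabular}
\caption{Safe equilibria of $m\times m$ Gaussian games, for fixed $\epsilon$ and with high probability.}
\label{ta:summary}
\end{table}

Several earlier results concern supports in random games. In Gaussian zero-sum games the unique equilibrium has linear support~\cite{Jonasson}; see~\cite{CM} for recent work on random zero-sum games. In games with independent Gaussian payoffs, equilibria with linear support dominate the expected number of Nash equilibria~\cite{MB}, and Berg and Weigt~\cite{BW} studied typical equilibria under correlated payoffs by methods of statistical physics. Such results do not exclude exceptional sparse equilibria, which do exist in the independent case. The closest result to ours is that of Rinott and Scarsini~\cite{RS}, who showed that negative correlation between Gaussian payoffs eliminates \emph{pure} Nash equilibria. A hostile type creates a similar negative correlation, and our task is to control all mixed strategies of sublinear support. Our argument also extends their conclusion, for two players, from pure equilibria to all supports below a linear size (Theorem~\ref{th:nash}). Players who are malicious with some probability have also been studied in congestion games~\cite{Gairing}. We know of no earlier bounds on the supports or payoffs of safe equilibria in random games.

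The proof starts from a balance. Requiring a row to be a best response costs about as much probability as is gained from the freedom to choose the row. Sparse Nash equilibria just break even, and hostile types add a further cost. A union bound over supports turns this into only a nearly logarithmic lower bound, because the added cost is small for very uneven strategies. We instead apply the bound to the most heavily played rows and columns at every scale. This forces the payoffs on the support to be close to an explicit low-rank pattern, which is incompatible with the equilibrium conditions. The Gaussian tools are standard, and the device of sorting coordinates and splitting them into blocks comes from compressed sensing~\cite{CRT}.

We note that the constants in our main theorem are enormous, so it is purely asymptotic. It makes no prediction about the experiments in~\cite{Ganzfried}, which use $m\le25$, uniform payoffs, and $\epsilon_1=0$. For uniform payoffs we prove only a logarithmic lower bound (Proposition~\ref{pr:uniform}).

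\section{Safe equilibrium in Gaussian games}
\label{se:main}
A two-player game is a pair $(A,B)$ of $m\times m$ matrices. Under mixed strategies $\sigma_1,\sigma_2$, player 1 receives $\sigma_1^TA\sigma_2$ and player 2 receives $\sigma_1^TB\sigma_2$.

\begin{definition}[Ganzfried~\cite{Ganzfried}]
For $\epsilon\in[0,1]^2$, a profile $(\sigma_1,\sigma_2)$ is an \emph{$\epsilon$-safe equilibrium} if $\sigma_i=\epsilon_i\tau_i+(1-\epsilon_i)\rho_i$ for mixed strategies
\[
\rho_1\in\argmax_{\rho}\rho^TA\sigma_2,\quad
\tau_1\in\argmin_{\tau}\tau^TB\sigma_2,\quad
\rho_2\in\argmax_{\rho}\sigma_1^TB\rho,\quad
\tau_2\in\argmin_{\tau}\sigma_1^TA\tau .
\]
\end{definition}

Let $M(\epsilon)$ be the minimum of $\max_i|\supp\sigma_i|$ over all $\epsilon$-safe equilibria. In a \emph{Gaussian game} the $2m^2$ payoffs are independent standard Gaussians. An event holds \emph{with high probability} (w.h.p.) if its probability tends to 1 as $m\to\infty$. Two symmetries preserve the distribution of the game. Replacing $(A,B)$ by $(B^T,A^T)$ exchanges the players. Replacing it by $(-B,-A)$ exchanges the two types of each player, and hence $\epsilon_i$ with $1-\epsilon_i$. By~\cite{BVV}, w.h.p.\ $M(0,0)\le2$, and so also $M(1,1)\le2$.

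Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices). The \emph{width} of a compact set $U$ is $w(U)=\E\max_{u\in U}g\cdot u$, where $g$ is a standard Gaussian vector. We use four standard facts.
\begin{enumerate}
\item[(F1)] If $f$ is $\lambda$-Lipschitz, then $\Pr[f(g)-\E f(g)\ge t]\le e^{-t^2/(2\lambda^2)}$ for $t\ge0$~\cite{BLM}.
\item[(F2)] If $H$ is a standard Gaussian matrix and $U,V$ are compact sets of unit vectors, then~\cite{Gordon}
\[
w(U)-w(V)\le\E\min_{v\in V}\max_{u\in U}u^THv\le\E\max_{v\in V}\max_{u\in U}u^THv\le w(U)+w(V).
\]
\item[(F3)] The $n_1\times n_2$ matrices of norm 1 and rank at most $r$ have a $\xi$-net of size at most $(9/\xi)^{(n_1+n_2+1)r}$, for $0<\xi<1$~\cite[Lemma 3.1]{CP}.
\item[(F4)] The expected maximum of $r$ independent standard Gaussians is $\sqrt{2\log r-\log\log r+O(1)}$ as $r\to\infty$~\cite{Cramer}.
\end{enumerate}

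An \emph{array} is a matrix $Z$ with entries $Z_{ij}\in\R^2$. We put $\langle Z,Z'\rangle=\sum_{i,j}Z_{ij}\cdot Z'_{ij}$ and $\|Z\|^2=\langle Z,Z\rangle$. An array has \emph{rank at most $r$} if both of its coordinate matrices do. The game $(A,B)$ is itself an array. For an integer $k\ge1$, define
\[
V_k=\{v\in\R^m:\|v\|=1,\ \|v\|_1\le\sqrt k\},\qquad L_k=\sqrt{2\log(m/k)} .
\]

\begin{lemma}
\label{le:gauss}
There are absolute constants $C,K_0$ such that a Gaussian game w.h.p.\ has the following properties for all integers $1\le k\le m/K_0$. Write $L=L_k$ and $\ell_k^{\pm}=L\pm C(\log L)/L$.
\begin{enumerate}
\item[(i)] For all $H\in\{A,-B,B^T,-A^T\}$ and $v\in V_k$, the $\lceil kL^4\rceil$ largest entries of $Hv$ have average at least $\ell_k^-$. In particular $\max_i(Hv)_i\ge\ell_k^-$.
\item[(ii)] For all such $H$ and $v$, the maximum is attained by at most $CkL^4$ entries.
\item[(iii)] If an array $Z$ has rank at most 3 and is supported on $I\times J$, where $|I|+|J|\ge k$, then $\langle(A,B),Z\rangle\le\ell_k^+\sqrt{|I|+|J|}\,\|Z\|$.
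\end{enumerate}
\end{lemma}
\begin{proof}
By taking $K_0$ large we may assume that $L$ exceeds any given constant. For $v\in V_k$ we have $g\cdot v\le L\sqrt k+(\sum_i(|g_i|-L)_+^2)^{1/2}$, and $\E(|g_i|-L)_+^2\le e^{-L^2/2}=k/m$. Hence $w(V_k)\le(L+1)\sqrt k$.

Let $T_h(z)$ be the average of the $h$ largest entries of $z\in\R^m$, and let $\omega_h=\E T_h(g)$. Apply (F2) with $V=V_k$ and with $U$ the set of normalized indicator vectors of $h$-element sets, so that $\max_{u\in U}u^THv=\sqrt h\,T_h(Hv)$. Both the minimum and the maximum over $v$ are 1-Lipschitz in $H$. By (F1) with $t=L\sqrt k$, except with probability $2(k/m)^k$,
\begin{equation}
\label{eq:top}
|T_h(Hv)-\omega_h|\le(2L+1)\sqrt{k/h}\quad\mbox{for all }v\in V_k .
\end{equation}

For large $r=m/h$ we have $\omega_h^2=2\log r-\log\log r+O(1)$. The lower bound follows from (F4) by taking the maximum in each of $h$ disjoint blocks of $\lfloor r\rfloor$ coordinates. For the upper bound, use $\omega_h\le t+r\,\E(g_1-t)_+\le t+re^{-t^2/2}/t^2$ with $t^2=2\log r-\log\log r$. So for $h=h(a)=\lceil akL^4\rceil$ with $a\ge1$, (\ref{eq:top}) gives
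\[
T_{h(a)}(Hv)=L-\frac{5\log L+\log a+O(1)}{L},
\]
where the $O(1)$ is absolute once $L$ is large in terms of $a$. Taking $a=1$ proves (i). For a large absolute constant $a$ we get $T_{h(a)}(Hv)<T_{h(1)}(Hv)$, so fewer than $h(a)$ entries attain the maximum. This proves (ii).

For (iii), fix $I,J$ with $|I|+|J|=n\ge k$. Let $f$ be the largest inner product of the block-diagonal matrix $\mathrm{diag}(A_{I\times J},B_{I\times J})$ with a matrix of norm 1 and rank at most 6. It suffices to show $f\le\ell^+_k\sqrt n$. Let $f'$ be the maximum over an $L^{-2}$-net, which by (F3) needs at most $(9L^2)^{18n}$ points. A difference of two matrices of rank at most 6 is a sum of two orthogonal matrices of rank at most 6, so $f\le f'+2L^{-2}f$. The number of pairs $(I,J)$ is at most $\binom{2m}{n}\le(2e)^ne^{nL^2/2}$. Each inner product is a centered Gaussian of variance at most 1. So for a large constant $C'$, except with probability $L^{-n}$, all these pairs satisfy $f'\le\sqrt{n(L^2+C'\log L)}$. This gives (iii).

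Summing over $n\ge k$ and over $k$, the total failure probability is $O(\sum_{k\le m/K_0}[(k/m)^k+L_k^{-k}])$, which tends to zero by dominated convergence.
\end{proof}

Parts (i) and (iii) have the same leading term $L_k$. The next lemma, which is deterministic, shows that opposed interests force a gap between them.

\begin{lemma}
\label{le:scales}
Let $G$ be an array on $I\times J$. Let $x\in\R^I$ and $y\in\R^J$ be positive unit vectors with $\|y\|_1\le\|x\|_1$, let $k=\lceil\|x\|_1^2\rceil$, and let $\gamma\in(0,1]$. Let $p_i,q_j\in\R^2$ be unit vectors with $c_{ij}:=-p_i\cdot q_j\ge0$ for all $i\in I$, $j\in J$. Suppose that
\begin{enumerate}
\item[(a)] $\sum_jy_j\,p_i\cdot G_{ij}\ge1$ for all $i$, and $\sum_ix_i\,q_j\cdot G_{ij}\ge1$ for all $j$;
\item[(b)] $\langle G,Z\rangle\le(1+\gamma)\sqrt{|I'|+|J'|}\,\|Z\|$ whenever $Z$ has rank at most 3 and is supported on $I'\times J'\subseteq I\times J$ with $|I'|+|J'|\ge k$.
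\end{enumerate}
Then
\begin{equation}
\label{eq:onescale}
2\sum_{i,j}x_iy_jc_{ij}\le3\gamma\,(|I|+|J|).
\end{equation}
If also $\sum_ix_ic_{ij}\ge\theta\|x\|_1$ for all $j$, where $\theta\in(0,1]$, then $\gamma\ge4^{-2000/\theta}$.
\end{lemma}
\begin{proof}
Define $W_{ij}=y_jp_i+x_iq_j$ and $D=G-W$. The array $W$ has rank at most 2. Since $x$ and $y$ are unit vectors, (a) becomes
\begin{equation}
\label{eq:D}
\sum_jy_j\,p_i\cdot D_{ij}\ge\sum_jx_iy_jc_{ij}\quad(i\in I),\qquad
\sum_ix_i\,q_j\cdot D_{ij}\ge\sum_ix_iy_jc_{ij}\quad(j\in J).
\end{equation}
We will show that (b) makes $D$ small, while (\ref{eq:D}) makes it large.

\emph{Scales.} Number the coordinates of $x$ and of $y$ in decreasing order, treating coordinates beyond the last as zero. For $s\ge0$ let $h_s=4^sk$. Let $I_s$ and $J_s$ consist of the first $h_s$ elements of $I$ and $J$, or of all elements if there are fewer. By Cauchy--Schwarz $|I|\ge k$, so $n_s:=|I_s|+|J_s|$ satisfies $k\le n_s\le2h_s$. For $t\ge1$ let $x^t$ and $y^t$ be the restrictions of $x$ and $y$ to $I_t\setminus I_{t-1}$ and $J_t\setminus J_{t-1}$, and set
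\[
\mu_t=2^t(\|x^t\|+\|y^t\|),\qquad \nu_s=\sum_{t>s}2^{s-t}\mu_t .
\]
We have $2^t\|x^t\|\le2^t\sqrt{h_t}\,x_{h_{t-1}}=4h_{t-1}x_{h_{t-1}}/\sqrt k$. Monotonicity gives $\sum_{t\ge0}h_tx_{h_t}\le\frac43\|x\|_1\le\frac43\sqrt k$. The same bounds hold for $y$. Therefore
\begin{equation}
\label{eq:mass}
\sum_s\nu_s\le\sum_t\mu_t\le11 .
\end{equation}
Let $d_s$ be the maximum of $\langle D,Z\rangle$ over arrays $Z$ of rank at most 1 that are supported on $I_s\times J_s$ and have $\|Z\|\le1$. Put $\phi_s=d_s/\sqrt k$.

\emph{A recursion.} Let $Z_s$ attain $d_s$, and let $W_s$ be the restriction of $W$ to $I_s\times J_s$. The array $Z=W_s+d_sZ_s$ has rank at most 3, so (b) gives
\begin{equation}
\label{eq:energy}
(1+\gamma)^2n_s\ \ge\ 2\langle G,Z\rangle-\|Z\|^2\ \ge\ \|W_s\|^2+2\langle D,W_s\rangle+d_s^2 .
\end{equation}
Let $Q_s=\sum_{I_s\times J_s}x_iy_jc_{ij}\ge0$. Then
\[
\|W_s\|^2=|I_s|\Big(1-\sum_{t>s}\|y^t\|^2\Big)+|J_s|\Big(1-\sum_{t>s}\|x^t\|^2\Big)-2Q_s\ \ge\ n_s-k\nu_s^2-2Q_s .
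\]
Next add up (\ref{eq:D}) over $i\in I_s$ and over $j\in J_s$. The right sides total at least $2Q_s$. The left sides total $\langle D,W_s\rangle$ plus two terms for each $t>s$. These are the inner products of $D$ with the array $(y_jp_i)$ on $I_s\times(J_t\setminus J_{t-1})$ and with the array $(x_iq_j)$ on $(I_t\setminus I_{t-1})\times J_s$. Both arrays have rank at most 1 and are supported on $I_t\times J_t$, and their norms are at most $\sqrt{h_s}\|y^t\|$ and $\sqrt{h_s}\|x^t\|$. Hence
\[
\langle D,W_s\rangle\ge2Q_s-k\sum_{t>s}2^{s-t}\mu_t\phi_t .
\]
Substituting into (\ref{eq:energy}) and using $(1+\gamma)^2\le1+3\gamma$, we obtain
\begin{equation}
\label{eq:master}
d_s^2+2Q_s\le3\gamma n_s+k\nu_s^2+2k\sum_{t>s}2^{s-t}\mu_t\phi_t .
\end{equation}
For large $s$ we have $I_s=I$, $J_s=J$, and $\mu_t=0$ for all $t>s$. This proves (\ref{eq:onescale}).

Now let $S=\lfloor\log_4(1/\gamma)\rfloor$. Dividing (\ref{eq:master}) by $k$ gives
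\begin{equation}
\label{eq:rec}
\phi_s^2\le6\cdot4^{s-S}+\nu_s^2+2\sum_{t>s}2^{s-t}\mu_t\phi_t .
\end{equation}

\emph{$D$ is small.} We first claim that $\phi_s\le30R_s$ for all $s$, where $R_s=1+2^{s-S}$. Use downward induction, starting where the $\mu_t$ vanish. Since $2^{s-t}R_t\le R_s$ for $t>s$, (\ref{eq:mass}) and (\ref{eq:rec}) give $\phi_s^2\le6R_s^2+121+660R_s\le900R_s^2$, as claimed.

For $s\le S$, the terms with $t>S$ therefore contribute at most $1320\cdot2^{s-S}$ to the right side of (\ref{eq:rec}). By subadditivity of the square root,
\[
\phi_s\le37\cdot2^{(s-S)/2}+\nu_s+\sum_{s<t\le S}2^{(s-t)/2}\sqrt{2\mu_t\phi_t}.
\]
Let $\Phi=\sum_{s=1}^S\phi_s$. Sum the last inequality over $s$, using $\sum_{r\ge1}2^{-r/2}<2.42$, (\ref{eq:mass}), and Cauchy--Schwarz. This gives
\[
\Phi\le37\cdot3.42+11+2.42\sqrt{22\Phi}\le138+12\sqrt\Phi,
\]
and so $\Phi\le400$.

\emph{$D$ is large.} Let $1\le s\le S$. Multiply the second inequality in (\ref{eq:D}) by $y_j$, sum over $j\in J_s$, and split the rows into $I_s$ and the later blocks. The array $(x_iy_jq_j)$ has rank at most 1 on each piece, so the additional hypothesis gives
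\[
\theta\|x\|_1\sum_{j\in J_s}y_j^2\ \le\ d_s+\sum_{t>s}\|x^t\|\,d_t .
\]
Here $\sum_{j\notin J_s}y_j^2\le\|y\|_1^2/h_s\le1/4$, and $\|x\|_1\ge\sqrt{k/2}$ because $\|x\|_1\ge1$. Dividing by $\sqrt k$,
\[
\theta/2\le\phi_s+\sum_{t>s}2^{-t}\mu_t\phi_t\le\phi_s+330\,(2^{-s-1}+2^{-S})\le\phi_s+500\cdot2^{-s}.
\]
Summing over $s$ gives $\theta S/2\le\Phi+500\le900$. Hence $\gamma>4^{-S-1}\ge4^{-2000/\theta}$.
\end{proof}

\begin{theorem}
\label{th:main}
There is an absolute constant $C_1$ such that a Gaussian game w.h.p.\ has the following property. Let $\theta\in(0,1/2]$, $\epsilon\in[\theta,1-\theta]^2$, and $K(\theta)=\exp(\exp(C_1/\theta))$. Then in every $\epsilon$-safe equilibrium, each of the strategies $\sigma_i,\rho_i,\tau_i$ has squared norm at most $K(\theta)/m$, and hence support of size at least $m/K(\theta)$.
\end{theorem}
\begin{proof}
Assume the properties in Lemma~\ref{le:gauss}. Given a safe equilibrium, let $x=\sigma_1/\|\sigma_1\|$ and $y=\sigma_2/\|\sigma_2\|$, with supports $I$ and $J$. Exchanging the players if necessary, assume $\|y\|_1\le\|x\|_1$, and let $k=\lceil\|x\|_1^2\rceil$.

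Suppose that $k\le m/K_0$. We check the hypotheses of Lemma~\ref{le:scales}; this paragraph is valid for any $\epsilon\in[0,1]^2$. For $i\in I$, let $p_i$ be $(1,0)$, $(0,-1)$, or $(1,-1)/\sqrt2$, according to whether $i$ is in the support of $\rho_1$ only, of $\tau_1$ only, or of both. For $j\in J$, let $q_j$ be $(0,1)$, $(-1,0)$, or $(-1,1)/\sqrt2$, according to whether $j$ is in the support of $\rho_2$ only, of $\tau_2$ only, or of both. Then $c_{ij}\ge0$ always, and
\begin{equation}
\label{eq:opposed}
c_{ij}\ge1/\sqrt2\quad\mbox{if }\rho_1(i)\tau_2(j)>0\mbox{ or }\tau_1(i)\rho_2(j)>0 .
\end{equation}
Let $G$ be the restriction of $(A,B)/\ell_k^-$ to $I\times J$. Both $x$ and $y$ lie in $V_k$, so the equilibrium conditions and Lemma~\ref{le:gauss}(i) give (a). Lemma~\ref{le:gauss}(iii) gives (b) with
\[
\gamma=\ell_k^+/\ell_k^--1=O\big((\log L_k)/L_k^2\big).
\]
We may take $K_0$ large enough that $\ell_k^->0$ and $\gamma\le1$.

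For $\epsilon\in[\theta,1-\theta]^2$, (\ref{eq:opposed}) gives $\sum_ix_ic_{ij}\ge\theta\|x\|_1/\sqrt2$ for every $j\in J$. By Lemma~\ref{le:scales}, $\gamma\ge e^{-O(1/\theta)}$, so $L_k\le e^{O(1/\theta)}$. Since $m/k=e^{L_k^2/2}$, we conclude that
\[
\|x\|_1^2\ge k/2\ge m/K_1,\qquad K_1=\exp(\exp(O(1/\theta))).
\]
This conclusion also holds if $k>m/K_0$.

It remains to treat $y$. Let $k'=\lceil\|y\|_1^2\rceil$ and $r=m/k'$, and suppose that $r\ge K_0$. Every row in $I$ maximizes $Ay$ or $-By$, so Lemma~\ref{le:gauss}(ii) gives $m/K_1\le|I|\le2Ck'L_{k'}^4$. Thus $r\le8CK_1\log^2r$, and $r=O(K_1^2)$. This bound also holds if $r<K_0$.

Finally, $\|\sigma_1\|=1/\|x\|_1$ and $\|\sigma_2\|=1/\|y\|_1$, and $\|\rho_i\|,\|\tau_i\|\le\|\sigma_i\|/\theta$. This proves the norm bounds. The support bounds follow by Cauchy--Schwarz.
\end{proof}

\begin{corollary}
\label{co:payoff}
Fix $\epsilon\in(0,1)^2$. In a Gaussian game, w.h.p.\ both payoffs in every $\epsilon$-safe equilibrium are $O(m^{-1/2})$ in absolute value and are within $o(1)$ of the maximin values, while some Nash equilibrium pays each player at least $(1-o(1))\sqrt{\log m}$.
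\end{corollary}
\begin{proof}
By (F1) and (F2), w.h.p.\ $A$ and $B$ have operator norm at most $3\sqrt m$. So the payoffs are at most $3\sqrt m\,\|\sigma_1\|\|\sigma_2\|=O(m^{-1/2})$ in absolute value. W.h.p.\ all row and column averages of $A$ and $B$ are $O(\sqrt{(\log m)/m})$ in absolute value, and then so are the maximin values. In a Nash equilibrium with supports of size at most two, each strategy has norm at least $1/\sqrt2$. By Lemma~\ref{le:gauss}(i), each player then receives at least $\ell_2^-/\sqrt2$.
\end{proof}

The same argument applies to Nash equilibrium when the opposition of interests is in the payoffs themselves.

\begin{theorem}
\label{th:nash}
Fix $\theta\in(0,1]$. Let the pairs $(A_{ij},B_{ij})$ be independent and jointly Gaussian, with means 0, variances 1, and correlation $-\theta$. Then w.h.p.\ every Nash equilibrium has $\|\sigma_1\|^2,\|\sigma_2\|^2=O(1/m)$, and hence supports of size $\Omega(m)$.
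\end{theorem}
\begin{proof}
Write $B=-\theta A+\sqrt{1-\theta^2}A'$, where $(A,A')$ is a Gaussian game. Parts (i) and (ii) of Lemma~\ref{le:gauss} concern one standard Gaussian matrix at a time, so they hold for $A$ and $B^T$. Part (iii) holds for $(A,A')$. Repeat the proof of Theorem~\ref{th:main} with $G=(A,A')/\ell_k^-$, $p_i=(1,0)$, and $q_j=(-\theta,\sqrt{1-\theta^2})$, transposing if $\|y\|_1>\|x\|_1$. Now $c_{ij}=\theta$ for all $i,j$.
\end{proof}

\section{Safe equilibrium with one doubted player}
\label{se:edge}
Ganzfried suggests that a player who is choosing a strategy will usually set their own parameter to zero. This case behaves differently from both Nash equilibrium and Theorem~\ref{th:main}.

\begin{theorem}
\label{th:edge-lower}
Fix $\epsilon\in[0,1]^2$ other than $(0,0)$ and $(1,1)$. In a Gaussian game, w.h.p.\ $M(\epsilon)=\Omega(\log m/\log\log m)$.
\end{theorem}
\begin{proof}
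Use the notation from the proof of Theorem~\ref{th:main}. If $k>\sqrt m$, we are done because $|I|\ge k$. Otherwise Lemma~\ref{le:scales} applies with $\gamma=O(\log\log m/\log m)$. Since $x\ge\sigma_1$ and $y\ge\sigma_2$ coordinatewise, (\ref{eq:opposed}) gives
\[
\sum_{i,j}x_iy_jc_{ij}\ge\big((1-\epsilon_1)\epsilon_2+\epsilon_1(1-\epsilon_2)\big)/\sqrt2>0 .
\]
By (\ref{eq:onescale}), $|I|+|J|=\Omega(1/\gamma)$.
\end{proof}

For the upper bound we follow the idea of~\cite{BVV} and look for a pair of columns that suits both matrices. The new difficulty is that player 1's strategy now comes from a linear program involving the whole of $A$.

\begin{theorem}
\label{th:edge-upper}
Fix $\epsilon_2\in(0,1)$. A Gaussian game w.h.p.\ has a $(0,\epsilon_2)$-safe equilibrium with supports of size $O(\log^2m)$ in which player 1 receives at least $(1-\epsilon_2-o(1))\sqrt{\log m}$. By symmetry, w.h.p.\ $M(\epsilon)=O(\log^2m)$ for every fixed $\epsilon$ with exactly one coordinate in $(0,1)$.
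\end{theorem}
\begin{proof}
Write $L=\sqrt{2\log m}$. For a mixed strategy $\rho$ of player 2, let $R(\rho)$ be the set of strategies $\sigma$ of player 1 that maximize
\[
F_\rho(\sigma)=(1-\epsilon_2)\,\sigma^TA\rho+\epsilon_2\min_j(\sigma^TA)_j .
\]
By the minimax theorem, for $\sigma\in R(\rho)$ there is a $\tau$ minimizing $\sigma^TA\tau$ such that $\sigma$ is a best response to $\sigma_2=\epsilon_2\tau+(1-\epsilon_2)\rho$. So we obtain a safe equilibrium whenever $\sigma\in R(\rho)$ and $\rho$ is a best response to $\sigma$.

Suppose that $|\supp\rho|\le2$. Then $\|\sigma_2\|\ge(1-\epsilon_2)/\sqrt2$, so $\sigma_2/\|\sigma_2\|\in V_k$ for a constant $k$. By Lemma~\ref{le:gauss}, w.h.p.\ for all such $\rho$, every $\sigma\in R(\rho)$ has support of size $O(L^4)$ and earns the stated payoff. Also $|\supp\tau|\le|\supp\sigma|$, because almost surely no $r+1$ columns of $A$, restricted to $r$ rows, lie in an affine hyperplane. It therefore suffices to find an equilibrium with $|\supp\rho|\le2$.

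Fix an integer $N$. Call a pair $e$ of columns \emph{good} if there is a family $\mathcal F_e$ of $N$ disjoint pairs of columns, each consisting of two best responses of player 2 to a common strategy in $\bigcup_{\supp\rho\subseteq e}R(\rho)$. Steps 1 and 2 show that a fixed pair $e=\{j,j'\}$ is good w.h.p.

\emph{Step 1: a long path.} As $\rho$ moves from $j$ to $j'$, the set $R(\rho)$ is the solution set of a linear program whose objective depends linearly on one parameter. It is constant between finitely many breakpoints, and at a breakpoint it is a convex set containing the neighboring ones. So the union of these sets contains a polygonal path from some $\sigma\in R(j)$ to some $\sigma'\in R(j')$. Choose it as a function of $A$ and normalize it to a path $P$ of unit vectors, with endpoints $z$ and $z'$. We claim that w.h.p.\ $\|z-z'\|=\Omega(1/\log L)$.

W.h.p.\ $|A_{ij}|,|A_{ij'}|\le L$ and $A_{ij}+A_{ij'}\le\sqrt2L$ for all $i$. Consider the uniform strategy on the $\lceil L^4\rceil$ best rows against $j$. By Lemma~\ref{le:gauss}(i) it earns $L-O((\log L)/L)$ against $j$. Its payoffs against the other columns are centered Gaussians of variance at most $L^{-4}$, so w.h.p.\ they are all at least $-1/L$. On the other hand, $\sigma$ has support of size $O(L^4)$, so Lemma~\ref{le:gauss}(i) shows that its worst-case payoff is at most $-L\|\sigma\|/2$. Comparing the values of $F_j$,
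\[
(1-\epsilon_2)\big(L-(\sigma^TA)_j\big)+\epsilon_2L\|\sigma\|/2=O((\log L)/L).
\]
Both terms are nonnegative. Hence $(\sigma^TA)_j=L-o(1)$ and $\|\sigma\|=O((\log L)/L^2)$. Let $a_i=A_{ij}-A_{ij'}$. Then $\sigma\cdot a\ge(2-\sqrt2)L-o(1)$, and symmetrically $\sigma'\cdot a\le0$. So $(z-z')\cdot a=\Omega(L^3/\log L)$. The vector $z-z'$ has $O(L^4)$ nonzero entries and $|a_i|\le2L$, so the claim follows by Cauchy--Schwarz.

\emph{Step 2: many ties.} Condition on such an $A$, and let $b_1,\ldots,b_m$ be the columns of $B$. For fixed nonnegative unit vectors $v,v'$ at distance $\alpha$, the variable $b_c\cdot(v+v')/2$ has variance $1-\alpha^2/4$. So for $t>0$,
\begin{equation}
\label{eq:two}
\Pr[\,b_c\cdot v\ge t\mbox{ and }b_c\cdot v'\ge t\mbox{ for some }c\,]\le\exp\big(L^2/2-t^2(1+\alpha^2/4)/2\big).
\end{equation}
Choose $z_1,\ldots,z_N\in P$ at distance $\Omega(1/\log L)$ from each other and from $z'$. Let $P_l$ be the subpath that starts at $z_l$, runs toward $z'$, and stops as soon as either its distance from $z_l$ reaches $L^{-1/2}$ or its width reaches $L^{3/5}$. By (F1) and a union bound, w.h.p.\ for all $l$ and all $c\ne c'$,
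\begin{equation}
\label{eq:width}
\Big|\max_{v\in P_l}(b_{c'}-b_c)\cdot(v-z_l)-\sqrt2\,w(P_l)\Big|\le3\sqrt L .
\end{equation}
Let $u=L-2(\log L)/L$. Since $m\Pr[g_1\ge u]\to\infty$ and $m\Pr[g_1>L]\to0$, w.h.p.\ the two largest values of $b_c\cdot v$ lie in $[u,L]$ at both endpoints $v$ of every $P_l$.

The best column at $z_l$ w.h.p.\ does not remain best throughout $P_l$. If $P_l$ was stopped by distance, this follows from (\ref{eq:two}) with $t=u$ and $\alpha^2=1/L$. If it was stopped by width, (\ref{eq:width}) shows that the second-best column overtakes it somewhere. By continuity, some point of $P_l$ has two best responses.

By (\ref{eq:width}), any column $c$ that is a best response somewhere on $P_l$ has $b_c\cdot z_l\ge L-2L^{3/5}$. Apply (\ref{eq:two}) with this threshold and $\alpha=\Omega(1/\log L)$. The exponent is $O(L^{8/5})-\Omega(L^2/\log^2L)$, so w.h.p.\ no column is a best response on two different subpaths. The $N$ tied pairs are therefore disjoint, and $e$ is good.

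\emph{Step 3: matching a pair.} By symmetry and Markov's inequality, w.h.p.\ at least half of all pairs are good. Fix such a game and the families $\mathcal F_e$. Let $\pi$ be a uniformly random permutation, and let $B^\pi$ have $c$th column $b_{\pi(c)}$. If $\pi(e)\in\mathcal F_e$ for a good pair $e$, then $(A,B^\pi)$ has a safe equilibrium with $\supp\rho\subseteq e$.

Let $X$ count these pairs, so that $N/2\le\E X\le N$. Two disjoint pairs are both counted with probability at most $N^2/(\binom m2\binom{m-2}2)$. For two pairs that share one column, there are at most $2N$ possible images of that column, and each determines the images of the other two. So they are both counted with probability at most $2N/(m(m-1)(m-2))$. Thus
\[
\E X^2\le\E X+(1+o(1))(\E X)^2+2N,
\]
and Chebyshev's inequality gives $\Pr[X=0]\le12/N+o(1)$. Since $(A,B^\pi)$ has the same distribution as $(A,B)$ and $N$ is arbitrary, the theorem follows.
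\end{proof}

\section{Algorithms based on support enumeration}
\label{se:alg}
Once the supports of the types are fixed, the conditions for a safe equilibrium are linear. \emph{Support enumeration} goes through the pairs $(I,J)$ in increasing order of $\max(|I|,|J|)$. For each pair it solves a linear program for every way of covering $I$ and $J$ by the supports of the types that have positive weight. For Nash equilibrium, trying small supports first is effective in practice~\cite{PNS} and w.h.p.\ takes polynomial time on random games~\cite{BVV}.

\begin{corollary}
\label{co:enum}
Fix $\epsilon$. On a Gaussian game, support enumeration w.h.p.\ solves $2^{\Theta(m)}$ linear programs if $\epsilon\in(0,1)^2$. If exactly one $\epsilon_i$ is in $(0,1)$, it w.h.p.\ solves between $m^{\Omega(\log m/\log\log m)}$ and $m^{O(\log^2m)}$.
\end{corollary}
\begin{proof}
The number of programs is at least $\binom mr$ for every $r<M(\epsilon)$, and at most $\min(16^m,m^{O(M(\epsilon))})$. Apply Theorems~\ref{th:main}, \ref{th:edge-lower}, and~\ref{th:edge-upper}.
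\end{proof}

The method also takes superpolynomial time on the distribution used in~\cite{Ganzfried}. This follows from a covering argument of the kind used by Feder, Nazerzadeh, and Saberi~\cite{FNS} for approximate Nash equilibria.

\begin{proposition}
\label{pr:uniform}
Fix $\epsilon_2\in(0,1]$, and let all payoffs be independent and uniform on $[0,1]$. Then w.h.p.\ $M(0,\epsilon_2)>\log m/(2\log(3/\epsilon_2))$.
\end{proposition}
\begin{proof}
Let $\xi=\epsilon_2/3$ and $k=\lfloor\log m/(2\log(1/\xi))\rfloor$, so that $\xi^k\ge m^{-1/2}$. Except with probability $2m^ke^{-\sqrt m}$, every $k$ columns of $A$ have a row on which they are all at least $1-\xi$, and every $k$ rows have a column on which they are all at most $\xi$. A safe equilibrium with supports of size at most $k$ would then satisfy $1-\xi\le\sigma_1^TA\sigma_2\le1-\epsilon_2+\epsilon_2\xi\le1-2\xi$, which is impossible.
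\end{proof}

\section{Conclusion}
For every fixed value of the parameters, we determined whether the sparsest safe equilibrium of a large two-player Gaussian game has constant, polylogarithmic, or linear support. Under mutual doubt all equilibria are spread out, and their payoffs are asymptotically the maximin values. A player who sets their own parameter to zero, and the opponent's below one, retains an equilibrium with payoff $\Omega(\sqrt{\log m})$. This gives a reason to prefer that choice of parameters.

Several questions remain open. We do not know whether the doubly exponential constant $K(\theta)$ is necessary, or where the truth lies between Theorems~\ref{th:edge-lower} and~\ref{th:edge-upper}. Our running-time bounds concern support enumeration only, and do not apply to the mixed-integer programs of~\cite{Ganzfried}. Finally, Lemma~\ref{le:gauss}(i) fails for bounded payoffs, and we do not know whether Theorem~\ref{th:main} holds for the uniform distribution.

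\end{document}
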